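# Adaptive $c\mu$ rules in a multi-class queue: a short proof by supporting lines

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Neely gave four adaptive $c\mu$ rules for a nonpreemptive multi-class $M/G/1$ queue whose job sizes have finite fourth moments and whose service rate is fixed within each busy period. They showed that these rules meet feasible constraints on average delay or service cost, and come within $O(1/V)$ of the least service cost or the least separable, nondecreasing, convex delay penalty, where $V$ is a control parameter. We prove all four of their theorems, for the same policies and under the same assumptions, from one inequality. The inequality holds for every nondecreasing line below the penalty function. A tangent line gives near-optimality, and a steep line gives the constraints. The proof needs no stability theory for virtual queues, no optimal randomized policy, and no description of the achievable region. The two facts it needs about the $M/G/1$ queue are proved directly.

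**Keywords** $c\mu$ rule · Dynamic scheduling · Virtual queues · Conservation laws · Multi-class queueing systems

## 1 Introduction

A server shared by several classes of jobs must trade the delay of one class against that of another, and delay against the cost of running faster. For linear delay costs and a fixed service rate, the $c\mu$ rule is optimal. Li and Neely [11] showed that this rule also handles convex costs and side constraints in an $M/G/1$ queue if its weights are revised after each busy period. With $\bar W_n$ the average queueing delay of class $n$ and $\bar P$ the average service cost, their problems are:

1. At a fixed service rate, achieve $\bar W_n\le d_n$ for all $n$.
2. At a fixed service rate, minimize $\sum_n f_n(\bar W_n)$ subject to $\bar W_n\le d_n$ for all $n$.
3. With rate control, minimize $\bar P$ subject to $\bar W_n\le d_n$ for all $n$.
4. With rate control, minimize $\sum_n f_n(\bar W_n)$ subject to $\bar P\le P_{\rm const}$.

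The constraints are assumed feasible, and each $f_n:[0,\infty)\to[0,\infty)$ is continuous, convex, and nondecreasing.

The proofs in [11] go through several intermediate objects. The polymatroid description of the delay region supplies an optimal stationary randomized policy. A Lyapunov drift is compared with that policy, with the help of a ratio lemma when the rate varies. The comparison shows that certain virtual queues are mean rate stable, which gives the constraints. For convex objectives it bounds the penalty only at auxiliary variables. A variant of Jensen's inequality, the stability of further virtual queues, and a subsequence argument then carry the bound over to the true delays.

The contribution of this paper is a proof without these steps. We fix a line below the penalty function and measure each virtual backlog from a level proportional to the slope of that line, instead of from zero. The auxiliary variables then drop out on every sample path, leaving a bound on the true averages. Objective and constraints correspond to two choices of the line. We also prove the necessary $c\mu$ inequality directly, by counting the pairs of jobs that wait together, and give a short complete proof of the moment bound sketched in [11]. The only quoted tool beyond elementary probability is the compensation formula for Poisson arrivals. As a by-product, the optimality gap after $K$ busy periods is $O(1/V+V/K)$.

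In the literature, the closest general treatment is Neely's theory of renewal systems [12]. It also uses a reduction to i.i.d. policies, mean rate stability, and the Jensen variant, and it takes moment bounds as hypotheses. The later work [13, 14] studies convergence and adaptation times by drift methods. The ideas used here have known sources. The shifted square in Lemma 3 is Zinkevich's regret computation for online gradient descent [16], and Huang and Neely [8] study virtual backlogs through their distance from a Lagrange multiplier. Agrawal and Devanur [2], following Abernethy, Bartlett and Hazan [1], combine regret bounds with linearization of a convex function of an average; their algorithms differ from those of [11] and their outcomes are bounded. Our observation is that this reasoning applies to the policies of [11] as they stand. The conservation inequality in Section 5.2 is known [6], and extends Kleinrock's law [10]; see [5, 15] for short proofs of that law. Our derivation starts from a decomposition of waiting time like Cobham's [4]. Finiteness of busy period moments is also known [7], and our proof uses Kendall's division of a busy period into generations [9].

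Section 2 gives the model, and Section 3 states the two queueing facts. Section 4 presents the policies, the theorem, and the main inequality. Section 5 completes the proofs.

## 2 Queueing model

Jobs of classes $n=1,\dots,N$ arrive as independent Poisson processes with rates $\lambda_n>0$. Put $\lambda=\sum_{n=1}^N\lambda_n$. Job sizes are independent of each other and of the arrival times. In class $n$ they are distributed as $S_n\ge0$, with $\mathbb E[S_n]>0$ and $\mathbb E[S_n^4]<\infty$.

The system is empty at time $t_0=0$. Frame $k$ is the interval $(t_k,t_{k+1}]$, made of an idle period and then a busy period of length $B_k$. At time $t_k$ the controller picks $P_k$ from a set $\mathcal P\subseteq[P_{\min},P_{\max}]\subset(0,\infty)$. During that busy period the server works at rate $\mu(P_k)$ and pays $P_k$ per unit time. The function $\mu$ is increasing, with $\mu(P_{\min})>\sum_n\lambda_n\mathbb E[S_n]$. In the first two problems $\mathcal P$ is a single point.

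A policy is *admissible* if it is work conserving, nonpreemptive, and non-anticipative, and does not use the size of a job before that job enters service. It may be randomized and may depend on the whole past.

It is convenient to treat service cost as a class with index $0$. For $n\ge1$, let $A_{n,k}$ be the set of class $n$ arrivals in frame $k$, and let $W_i$ be the queueing delay of job $i$. Define
$$
D_{n,k}=\sum_{i\in A_{n,k}}W_i,\quad M_{n,k}=|A_{n,k}|,\qquad
D_{0,k}=P_kB_k,\quad M_{0,k}=t_{k+1}-t_k,\quad \lambda_0=1 .
$$
For $n=0,\dots,N$, set
$$
\bar x_n(K)=\frac{\mathbb E\big[\sum_{k<K}D_{n,k}\big]}{\mathbb E\big[\sum_{k<K}M_{n,k}\big]},\qquad
\bar x_n=\limsup_{K\to\infty}\bar x_n(K). \tag{1}
$$
Then $\bar P=\bar x_0$ and $\bar W_n=\bar x_n$ are the averages defined in [11]. A vector $x^*$ is *achievable* if it equals $(\bar x_0,\dots,\bar x_N)$ under some admissible policy. This covers every point of the performance regions in [11].

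## 3 Preliminaries

The *history* at time $t$ consists of the arrivals up to $t$, their classes and sizes, and the controller's random seed. Write $\mathbb E_k$ for expectation given the history at $t_k$. Put $\tau_k=\mathbb E_k[t_{k+1}-t_k]$. Since the idle period has mean $1/\lambda$, we have $\tau_k\ge1/\lambda$.

We use the Poisson compensation formula [3, Chapter VIII] in the following form. Let job $i$ have arrival time $a_i$ and size $S^{(i)}$. If $H(t)\ge0$ is left-continuous and adapted to the history, and $\psi\ge0$ is measurable, then
$$
\mathbb E_k\sum_{i\in A_{n,k}}\psi(S^{(i)})H(a_i)=\lambda_n\,\mathbb E[\psi(S_n)]\;\mathbb E_k\!\int_{t_k}^{t_{k+1}}\!H(t)\,dt,\qquad n\ge1. \tag{2}
$$
Taking $\psi=H=1$, and recalling $\lambda_0=1$, gives
$$
\mathbb E_k[M_{n,k}]=\lambda_n\tau_k,\qquad 
\mathbb E\sum_{k<K}M_{n,k}=\lambda_n\mathbb E[t_K]\ge\frac{\lambda_nK}{\lambda},\qquad n=0,\dots,N. \tag{3}
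$$

**Lemma 1 (Proof in Section 5.1)** *There is a finite constant $L$, depending only on the model, such that $\mathbb E_k[D_{n,k}^2+M_{n,k}^2]\le L$ for all $n$, $k$, and admissible policies.*

For $P\in\mathcal P$, define
$$
\rho_n=\frac{\lambda_n\mathbb E[S_n]}{\mu(P)},\qquad R=\sum_{n=1}^N\frac{\lambda_n\mathbb E[S_n^2]}{2\mu(P)^2}.
$$
Given a priority order $\pi$, let $\sigma_n$ be the total load of class $n$ and the classes ranked above it. Define
$$
w_0(\pi,P)=P\sum_{n=1}^N\rho_n,\qquad w_n(\pi,P)=\frac{R}{(1-\sigma_n+\rho_n)(1-\sigma_n)}\quad(n\ge1). \tag{4}
$$

**Definition 1** The *$c\mu$ rule with weights* $c=(c_0,\dots,c_N)\ge0$ runs a frame as follows. It uses a strict priority order $\pi$ that ranks the classes by decreasing $c_n/\mathbb E[S_n]$, and a value $P\in\mathcal P$ that minimizes $\sum_{n=0}^Nc_n\lambda_nw_n(\pi,P)$.

Ties may be broken in any way at the start of the frame. As in [11], the rule presupposes that the minimum over $P$ is attained.

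**Lemma 2 (Proof in Section 5.2)** *Suppose frame $k$ is run by the $c\mu$ rule with weights $c\ge0$ known at time $t_k$. Then, for every achievable $x^*$,*
$$
\sum_{n=0}^Nc_n\,\mathbb E_k\big[D_{n,k}-x_n^*M_{n,k}\big]\le0 .
$$

## 4 The four problems

### 4.1 The control policies

Fix $V>0$. Let $n\in\{0,\dots,N\}$, let $b\ge0$, and let $\phi$ be either $0$ or one of the penalty functions. A *virtual queue of type* $(n,\phi,b)$ starts at $Q_0=0$ and evolves by
$$
Q_{k+1}=\max\big[Q_k+D_{n,k}-r_kM_{n,k},\,0\big],\qquad
r_k\in\operatorname*{argmin}_{0\le r\le b}\big\{V\phi(r)-\lambda_nQ_kr\big\}. \tag{5}
$$
When $\phi=0$ we take the minimizer $r_k=b$. We call $b$ the *cap*.

All virtual queues of [11] have this form. The queue $Z_n$ has type $(n,0,d_n)$, the queue $Y_n$ has type $(n,f_n,b_n)$, and the queue $X$ has type $(0,0,P_{\rm const})$; see equations (9), (27) and (53) there. Each policy of [11] runs frame $k$ by the $c\mu$ rule with the weights below. The caps $R_{\max,n}$ are design constants.

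| Problem | Policy | Virtual queues | $c_0$ | $c_n$, $n\ge1$ | Objective $F(x)$ |
|---|---|---|---|---|---|
| 1 | DelayFeas | $Z_n$ | $0$ | $\mathbb E[S_n]Z_{n,k}$ | $0$ |
| 2 | DelayFair | $Z_n$; $Y_n$ with $b_n=d_n$ | $0$ | $Z_{n,k}+Y_{n,k}$ | $\sum_{n\ge1} f_n(x_n)$ |
| 3 | DynRate | $Z_n$ | $V$ | $Z_{n,k}$ | $x_0$ |
| 4 | CostDelayFair | $X$; $Y_n$ with $b_n=R_{\max,n}$ | $X_k$ | $Y_{n,k}$ | $\sum_{n\ge1} f_n(x_n)$ |

**Theorem 1 (Proof in Section 5.3)** *Consider any of the four problems in the model of Section 2. Let $x^*$ be an achievable vector that satisfies its constraints. In Problem 4 assume also, as in [11], that $x_n^*\le R_{\max,n}$ for $n\ge1$. Then, for every $V>0$, the corresponding policy satisfies all constraints of the problem, and*
$$
\limsup_{K\to\infty}F(\bar x(K))\le F(x^*)+\frac{C\sum_{n=1}^N\lambda_n}{V}.
$$
*More precisely, for every $K\ge1$ and every constraint $\bar x_n\le b$ of the problem,*
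$$
F(\bar x(K))\le F(x^*)+\frac{C\lambda}{V}+\frac{C'V}{K},\qquad
\bar x_n(K)\le b+C'\sqrt{\frac{1+V}{K}} . \tag{6}
$$
*The finite constants $C$ and $C'$ do not depend on $V$ or $K$, and $C$ depends only on the model and the caps.*

Taking $x^*$ optimal gives Theorems 1–4 of [11].

### 4.2 The inequality for one virtual queue

**Lemma 3** *Consider a virtual queue of type $(n,\phi,b)$ under any admissible policy. Let $y\in[0,b]$, and let $\ell$ be an affine function of slope $s\ge0$ with $\ell\le\phi$ on $[0,b]$. Then, for every $K\ge1$,*
$$
V\mathbb E[t_K]\big(\ell(\bar x_n(K))-\phi(y)\big)\le
\sum_{k<K}\mathbb E\big[Q_k(D_{n,k}-yM_{n,k})\big]+\frac{(1+b^2)LK}{2}+\frac{V^2s^2}{2\lambda_n^2}. \tag{7}
$$

*Proof (Lemma 3)* Put $u=Vs/\lambda_n$ and $g_k=D_{n,k}-r_kM_{n,k}$. Since $u\ge0$, (5) gives $(Q_{k+1}-u)^2\le(Q_k-u+g_k)^2$. Expanding, summing over $k<K$, and using $Q_0=0$, we get
$$
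\sum_{k<K}(u-Q_k)g_k\le\frac12\sum_{k<K}g_k^2+\frac{u^2}2. \tag{8}
$$
By $\ell\le\phi$ and the choice of $r_k$,
$$
V\ell(r_k)-\lambda_nQ_kr_k\le V\phi(y)-\lambda_nQ_ky .
$$
The left side equals $V\ell(0)+\lambda_n(u-Q_k)r_k$. Multiplying by $M_{n,k}/\lambda_n\ge0$ and rearranging yields
$$
\frac V{\lambda_n}\Big[sD_{n,k}+\big(\ell(0)-\phi(y)\big)M_{n,k}\Big]\le Q_k(D_{n,k}-yM_{n,k})+(u-Q_k)g_k .
$$
Sum over $k<K$, apply (8), and take expectations. All terms are integrable by Lemma 1, because $0\le Q_k\le\sum_{m<k}D_{n,m}$. By (1) and (3), the left side becomes that of (7). Finally, $g_k^2\le(1+b^2)(D_{n,k}^2+M_{n,k}^2)$, so $\mathbb E[g_k^2]\le(1+b^2)L$. $\square$

The policy does not depend on $\ell$, and $\bar x_n(K)$ is a deterministic number. We may therefore choose the line after fixing $K$, and in particular make it touch $\phi$ at $\bar x_n(K)$. This is why no average of the variables $r_k$ and no estimate on the growth of $Q_k$ is needed.

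## 5 Proofs

### 5.1 Proof of Lemma 1

Feed the arrivals after $t_k$ to a slower queue, initially empty, in which a job of size $S$ takes time $\hat S=S/\mu(P_{\min})+\varepsilon$. Put $\kappa_p=\sum_{n=1}^N\lambda_n\mathbb E[\hat S_n^p]$ for $p\le4$, and fix $\varepsilon>0$ so small that $\kappa_1<1$.

The first busy period of the slower queue contains the busy period of frame $k$. Its length $\hat B$ is independent of the history at $t_k$, and its law depends only on the model. Frame $k$ thus has at most $\hat B/\varepsilon$ jobs, each delayed at most $\hat B$. Also $D_{0,k}\le P_{\max}\hat B$, and $M_{0,k}$ is at most $\hat B$ plus an exponential idle time. It suffices to show $\mathbb E[\hat B^4]<\infty$.

Cut this busy period into consecutive intervals of lengths $G_0,G_1,\dots$, where $G_0$ is the first service time and $G_{m+1}$ is the work arriving in the interval of length $G_m$. Given $G_m=z$, the variable $G_{m+1}$ is compound Poisson with cumulants $\kappa_pz$. Hence $\mathbb E[G_m]=\kappa_1^m\mathbb E[G_0]$, and
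$$
\mathbb E[G_{m+1}^4\mid G_m=z]=\kappa_1^4z^4+6\kappa_1^2\kappa_2z^3+(3\kappa_2^2+4\kappa_1\kappa_3)z^2+\kappa_4z\le\kappa_1z^4+\beta z
$$
for some constant $\beta$ and all $z\ge0$, because $\kappa_1^4<\kappa_1$. By induction,
$$
\mathbb E[G_m^4]\le\kappa_1^m\,\mathbb E[G_0^4]+m\beta\kappa_1^{m-1}\mathbb E[G_0].
$$
Minkowski's inequality now gives $\|\hat B\|_4\le\sum_m\|G_m\|_4<\infty$. $\square$

### 5.2 Proof of Lemma 2

*Step 1: a conservation inequality.* Consider frame $k$ of any admissible policy, with $\rho_n$ and $R$ evaluated at $P_k$. Put $x_{n,k}=\mathbb E_k[D_{n,k}]/(\lambda_n\tau_k)$. For $J\subseteq\{1,\dots,N\}$ and $\rho_J=\sum_{n\in J}\rho_n$, we show
$$
\sum_{n\in J}\rho_nx_{n,k}\ge\frac{R\rho_J}{1-\rho_J}, \tag{9}
$$
with equality if the classes in $J$ have priority over the others.

Let job $i$ arrive at $a_i$, enter service at $e_i$, and have service time $\xi_i=S^{(i)}/\mu(P_k)$. Put $A=\bigcup_{n\in J}A_{n,k}$. Let $\eta(t)$ be the remaining service time of the job in service just before $t$, or $0$ if there is none. Let
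$$
U(t)=\sum_{i\in A}\xi_i\mathbf 1\{a_i<t\le e_i\}
$$
be the waiting work of the classes in $J$. Both processes are left-continuous and adapted.

A job waits for the job it finds in service and for the jobs started during its wait:
$$
W_i=\eta(a_i)+\sum_{j:\ a_i\le e_j<e_i}\xi_j .
$$
Multiply by $\xi_i$ and sum over $i\in A$. The terms with $j\notin A$ are nonnegative, and are absent if $J$ has priority. The terms with $j\in A$ contribute $\xi_i\xi_j$ once for each unordered pair of jobs in $A$ whose intervals $[a_i,e_i]$ and $[a_j,e_j]$ meet. Counting each such pair at its later arrival gives $\sum_{i\in A}\xi_iU(a_i)$ instead. Thus, almost surely,
$$
\int_{t_k}^{t_{k+1}}U(t)\,dt=\sum_{i\in A}\xi_iW_i\ \ge\ \sum_{i\in A}\xi_i\big(\eta(a_i)+U(a_i)\big), \tag{10}
$$
with equality if $J$ has priority.

Let $I$ be the $\mathbb E_k$-expectation of the left side. The size of a job affects neither its own delay nor whether it belongs to frame $k$, so it is independent of both. Therefore
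$$
I=\sum_{n\in J}\frac{\mathbb E[S_n]}{\mu(P_k)}\,\mathbb E_k[D_{n,k}]=\tau_k\sum_{n\in J}\rho_nx_{n,k},
$$
which is finite by Lemma 1. The integral of $\eta$ over the frame is the sum of $\xi_i^2/2$ over all its jobs, and has conditional mean $R\tau_k$ by (2). Applying (2) to the right side of (10) gives $I\ge\rho_J(R\tau_k+I)$. This is (9), with the stated case of equality.

*Step 2: comparison with $x^*$.* Fix a deterministic $c\ge0$ and an order $\pi$ that ranks $\gamma_n=c_n/\mathbb E[S_n]$ decreasingly. Number the classes in that order, and put $\gamma_{N+1}=0$. Summation by parts gives, in any frame of any admissible policy,
$$
\sum_{n=1}^Nc_n\lambda_n\big(x_{n,k}-w_n(\pi,P_k)\big)=\mu(P_k)\sum_{m=1}^N(\gamma_m-\gamma_{m+1})\sum_{n=1}^m\rho_n\big(x_{n,k}-w_n(\pi,P_k)\big).
$$
By (4), the sum $\sum_{n=1}^m\rho_nw_n(\pi,P_k)$ telescopes to $R\sigma_m/(1-\sigma_m)$. So (9) shows that each inner sum on the right is nonnegative, and is zero if the frame uses $\pi$. Also $x_{0,k}=w_0(\pi,P_k)$, by (2) applied to $B_k=\sum_i\xi_i$. With $h=\inf_{P\in\mathcal P}\sum_{n=0}^Nc_n\lambda_nw_n(\pi,P)$, we conclude that
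$$
\sum_{n=0}^Nc_n\mathbb E_k[D_{n,k}]\ge h\tau_k, \tag{11}
$$
with equality if the frame is run by the $c\mu$ rule with weights $c$ and order $\pi$.

Apply (11) to a policy that achieves $x^*$. Taking expectations, summing over $k<K$, and dividing by $\mathbb E[t_K]$ gives $\sum_nc_n\lambda_n\bar x_n(K)\ge h$ for that policy. Since $c\ge0$, it follows that $h\le\sum_nc_n\lambda_nx_n^*$.

This deterministic inequality holds for every $c$ and $\pi$ as above, hence for those chosen at time $t_k$. In a frame run by the $c\mu$ rule, the equality case of (11) and (3) therefore give
$$
\sum_{n=0}^Nc_n\mathbb E_k[D_{n,k}]=h\tau_k\le\sum_{n=0}^Nc_nx_n^*\,\mathbb E_k[M_{n,k}].\qquad\square
$$

### 5.3 Proof of Theorem 1

Index the virtual queues of the policy by $q$, with types $(n_q,\phi_q,b_q)$ and backlogs $Q_{q,k}$. Put $\theta_q=\mathbb E[S_{n_q}]$ in Problem 1 and $\theta_q=1$ otherwise. Put $\alpha=1$ in Problem 3 and $\alpha=0$ otherwise. In every row of the table,
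$$
c_n=\alpha V\mathbf 1\{n=0\}+\sum_{q:\,n_q=n}\theta_qQ_{q,k},\qquad
F(x)=\alpha x_0+\sum_q\theta_q\phi_q(x_{n_q}).
$$
The hypotheses on $x^*$ say that $x^*_{n_q}\in[0,b_q]$ for all $q$.

For each $q$, take any line $\ell_q$ of slope $s_q\ge0$ with $\ell_q\le\phi_q$ on $[0,b_q]$. Apply Lemma 3 with $y=x^*_{n_q}$, multiply by $\theta_q$, and sum over $q$. Then add the identity
$$
\alpha V\mathbb E[t_K]\big(\bar x_0(K)-x_0^*\big)=\sum_{k<K}\mathbb E\big[\alpha V(D_{0,k}-x_0^*M_{0,k})\big].
$$
On the right, the expectations for frame $k$ combine into $\mathbb E\big[\sum_nc_n(D_{n,k}-x_n^*M_{n,k})\big]$, which is at most $0$ by Lemma 2. Dividing by $V\mathbb E[t_K]\ge VK/\lambda$, we obtain
$$
\alpha\bar x_0(K)+\sum_q\theta_q\ell_q\big(\bar x_{n_q}(K)\big)\le F(x^*)+\frac{C\lambda}V+\frac{\lambda V}{2K}\sum_q\frac{\theta_qs_q^2}{\lambda_{n_q}^2}, \tag{12}
$$
where $C=\frac L2\sum_q\theta_q(1+b_q^2)$. It remains to choose the lines.

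*Objective.* Let $\ell_q$ be the supporting line of $\phi_q$ at $\bar x_{n_q}(K)$ whose slope is the right derivative there. This slope is nonnegative because $\phi_q$ is nondecreasing. The left side of (12) is then $F(\bar x(K))$. By Lemma 1 and (3), $\bar x_n(K)\le\lambda\sqrt L/\lambda_n$, so by convexity the slopes are bounded uniformly in $K$ and $V$. This proves the first inequality in (6).

*Constraints.* Each constraint of the problem reads $\bar x_{n_q}\le b_q$ for some $q$. Take $\ell_q(r)=s(r-b_q)$ with $s>0$, and let all other lines be zero. These lines are allowed because the penalty functions are nonnegative. Dropping $\alpha\bar x_0(K)\ge0$ from (12) and dividing by $\theta_qs$ gives
$$
\bar x_{n_q}(K)-b_q\le\frac{VF(x^*)+C\lambda}{\theta_qVs}+\frac{\lambda Vs}{2K\lambda_{n_q}^2}.
$$
The choice $Vs=\sqrt{(1+V)K}$ proves the second inequality in (6).

Letting $K\to\infty$ in (6) completes the proof. $\square$

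## 6 Concluding remarks

The four guarantees of Li and Neely all follow from inequality (12). The $M/G/1$ queue enters its proof in only three ways: the rate identity (3), a second moment bound on the totals of a frame, and the optimality of the $c\mu$ rule for a linear cost over one frame. The same argument therefore applies to any frame-based system with these three properties. Policies that revise their weights inside a busy period, a direction proposed in [11], are not covered by this argument.
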